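\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\DA}{{\mathrm D(A)}}
\newcommand{\clN}{\mathcal N}
\newcommand{\clW}{\mathcal W}
\newcommand{\clL}{\mathcal L}
\newcommand{\clC}{\mathcal C}
\newcommand{\clB}{\mathcal B}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\fkw}{\mathfrak w}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Crc}{C_{\rm rc}}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\mathrm d}
\newcommand{\ual}{\underline\alpha_{S,\ell}}

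\begin{document}

\title[A short proof for oblique projection observers]{A short proof of the semiglobal exponential stability of oblique projection observers for semilinear parabolic-like equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rodrigues proved that an explicit oblique projection observer estimates the state of a nonautonomous semilinear parabolic-like equation with any prescribed exponential rate and any transient bound larger than one. The initial error must lie in a prescribed ball, and the number of sensors and the gain must be large enough. We give a short proof under the same hypotheses: a subcritical locally Lipschitz nonlinearity, a persistently bounded true state, and sensors whose Poincar\'e-like constants diverge. One estimate for the nonlinear term yields both the decay, through the linear Gronwall inequality, and the existence and uniqueness of the error, through the contraction principle. The thresholds for the sensors and the gain are explicit in terms of the data. Separately, we show that the hypotheses on the sensors can be met for the shifted Dirichlet or Neumann Laplacian in every bounded Lipschitz domain.
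\end{abstract}

\maketitle

\section{Introduction}
Let $y(t)$, $t\ge0$, be the state of the parabolic-like system
\begin{equation}\label{plant}
 \dot y+Ay+\Arc(t)y+\clN(t,y)=f,\qquad w=\clZ_Sy\coloneqq\bigl((\fkw_i,y)_H\bigr)_{1\le i\le S_\sigma},
\end{equation}
with values in a Hilbert space $V$ contained in a pivot space $H$. Here $A$ plays the role of a diffusion, $\Arc$ is a linear term of lower order, and $\clN$ is nonlinear. These operators and the force $f$ are known, but $y(0)$ is not. The problem is to recover $y(t)$, asymptotically, from the finitely many measurements $w(t)$ delivered by the sensors $\fkw_i\in H$.

In~\cite{Rod20}, Rodrigues solved this problem with the Luenberger observer
\begin{equation}\label{observer}
 \dot{\widehat y}+A\widehat y+\Arc(t)\widehat y+\clN(t,\widehat y)=f-\lambda A^{-1}P^*A^\ell P\,\mathbf Z_S(\clZ_S\widehat y-w),\qquad\lambda>0,\quad0\le\ell\le2.
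\end{equation}
Here $\mathbf Z_Sw$ is the element of the span $\clW_S$ of the sensors whose output is $w$. The operator $P$ is the oblique projection along $\clW_S^\perp$ onto an auxiliary space $\widetilde\clW_S$ in the domain $\DA$ of $A$, and $P^*$ is its adjoint; see Section~\ref{S:assum}.

\subsection{The main result}
For every $z\in H$ we have $z-\mathbf Z_S\clZ_Sz\in\clW_S^\perp$, and so $P\mathbf Z_S\clZ_Sz=Pz$. Therefore $\widehat y$ solves~\eqref{observer} exactly when the error $z=\widehat y-y$ solves
\begin{subequations}\label{error}
\begin{gather}
 \dot z+Az+F(t,z)=Jz,\qquad z(0)=z_0,\\
 F(t,z)\coloneqq\Arc(t)z+\clN(t,y(t)+z)-\clN(t,y(t)),\qquad J\coloneqq-\lambda A^{-1}P^*A^\ell P.
\end{gather}
\end{subequations}
We reprove the main theorem of~\cite{Rod20}. Its precise form is Theorem~\ref{T:main} below.

\begin{mainresult}
Let Assumptions~\ref{A:A}--\ref{A:Poinc} hold. In particular, $\clN$ is locally Lipschitz and subcritical, $y$ is persistently bounded, and the Poincar\'e-like constants of the sensors diverge. Fix $\ell\in[0,2]$, $R>0$, $\varrho>1$, and $\mu>0$. If first $S$ and then $\lambda$ are taken large enough, then for $\norm{z_0}V\le R$ system~\eqref{error} has a unique global strong solution, and
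\begin{equation}\label{goal}
 \norm{z(t)}V\le\varrho\,\ex^{-\mu(t-s)}\norm{z(s)}V\qquad\text{for all}\quad t\ge s\ge0.
\end{equation}
\end{mainresult}

\subsection{Motivation}
The proof in~\cite{Rod20} estimates the nonlinear term for errors of arbitrary size. This takes a lemma from~\cite{Rod19} and a long computation with its exponents \cite[Lem.~3.4, Prop.~3.5, Sect.~A.1]{Rod20}. The outcome is a nonlinear differential inequality with an unbounded coefficient. That inequality is treated by three further propositions, the last of them proved by a weighted fixed point argument on the half-line \cite[Props.~3.8--3.10]{Rod20}. Existence and uniqueness are then obtained separately, from Galerkin approximations and more arguments of~\cite{Rod19}; see \cite[Sect.~3.4]{Rod20}.

None of these steps is needed. The theorem concerns only errors in a fixed ball of $V$, where the superfluous powers of $V$-norms are bounded by constants. The $\DA$-norms in $\clN(t,v+d)-\clN(t,v)$ can all be controlled by the single number
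\[
 X=1+\norm v\DA+\norm d\DA/\norm dV,
\]
and subcriticality says that the resulting bound is sublinear in $X$. Hence, in the ball,
\begin{equation}\label{idea}
 \norm{\clN(t,v+d)-\clN(t,v)}H\le\varepsilon\norm d\DA+\bigl(\varepsilon\norm v\DA+C_\varepsilon\bigr)\norm dV
\end{equation}
for every $\varepsilon>0$. What matters is that the small factor also multiplies $\norm v\DA$. With $v=y$, it lets the linear Gronwall inequality deliver a transient bound close to one. With $v$ near $y$, it turns~\eqref{idea} into the contraction estimate that constructs the solution.

\subsection{On related works in the literature}
The observer, the hypotheses, and the theorem are due to Rodrigues~\cite{Rod20}, who built on his linear observer~\cite{Rod21} and on his semiglobal stabilization result~\cite{Rod19}. The splitting of the error that we use for Lemma~\ref{L:coerc} comes from \cite[Sect.~3.2]{Rod20}. An analogue of that lemma for weaker norms is in Kunisch, Rodrigues, and Walter \cite[Lem.~3.6]{KRW21}. Their paper stabilizes weak solutions to zero, and it again estimates the nonlinearity through the computations of~\cite{Rod19}. Oblique projection feedbacks were later applied to the Kuramoto--Sivashinsky and Cahn--Hilliard equations~\cite{RS22,AFR24}. We are not aware of a second proof of the theorem of~\cite{Rod20} in its full generality.

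Absorbing a nonlinearity by dissipation and feedback, and concluding by the Gronwall inequality, is the standard scheme of continuous data assimilation; see Azouani, Olson, and Titi~\cite{AOT14}. See also Biswas and Price~\cite{BP20} for the three-dimensional Navier--Stokes equations, where global regularity of the estimate is part of the conclusion. Del Sarto, Hieber, Palma, and Z\"ochling~\cite{DHPZ26} use maximal regularity, instead of Galerkin approximations, for nudged abstract semilinear equations. They assume a priori bounds that ensure global solvability \cite[(A4) and Rem.~2.6]{DHPZ26}, whereas here the free dynamics may blow up.

The contraction principle and the continuation of solutions by an a priori bound are classical. Our contribution is estimate~\eqref{idea}, with its short derivation, and the observation that it reduces the theorem to these classical tools.

\subsection{Contents and notation}
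Section~\ref{S:assum} lists the assumptions. Section~\ref{S:main} and the Appendix contain the whole proof. Apart from the Gronwall inequality and the contraction principle, it quotes only the textbook Lemma~\ref{L:lin} on the equation $\dot z+Az=g$. Sections~\ref{S:domains} and~\ref{S:final} are not used in the proof. The former constructs admissible sensors in Lipschitz domains, and the latter comments on the statement.

All spaces are real, and $\clL(X,Y)$ is the space of bounded linear maps from $X$ to $Y$. Orthogonal complements are taken in $H$. For a bounded open interval $I$ we write
\[
 W(I)\coloneqq\{z\in L^2(I,\DA)\mid\dot z\in L^2(I,H)\},\qquad
 \|z\|_I\coloneqq\max\bigl\{\norm z{\clC(\overline I,V)},\norm z{L^2(I,\DA)}\bigr\}.
\]
A \emph{strong solution} on $\overline I$ is an element of $W(I)$ that satisfies the equation almost everywhere. A global strong solution is one that is strong on every $[0,T]$. Numbered references to~\cite{Rod20} follow its arXiv version.

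\section{Assumptions}\label{S:assum}
We use the hypotheses of \cite[Sect.~2]{Rod20}, with the same numbering. Operators depending on time are understood to be strongly measurable in $t$. We identify $H$ with its dual.

\begin{assumption}\label{A:A}
The operator $A\in\clL(V,V')$ is symmetric, and $(u,v)_V\coloneqq\langle Au,v\rangle_{V',V}$ is a complete scalar product on $V$, with which we equip $V$.
\end{assumption}

\begin{assumption}\label{A:emb}
The space $V$ is densely and compactly embedded in $H$.
\end{assumption}

Thus $H$ has an orthonormal basis of eigenvectors $e_k$ of $A$, with eigenvalues $0<\alpha_1\le\alpha_2\le\cdots$, and this basis defines the powers of $A$. We set $\norm u\DA\coloneqq\norm{Au}H$. Then $\DA$ is compactly embedded in $V$, and $\alpha_1\norm uV^2\le\norm u\DA^2$.

\begin{assumption}\label{A:rc}
There is $\Crc\ge0$ such that $\norm{\Arc(t)}{\clL(V,H)}\le\Crc$ for almost every $t>0$.
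\end{assumption}

\begin{assumption}\label{A:N}
There are $C_\clN\ge0$ and nonnegative exponents $\zeta_{1j},\zeta_{2j},\delta_{1j},\delta_{2j}$, $1\le j\le n$, with $\zeta_{2j}+\delta_{2j}<1\le\delta_{1j}+\delta_{2j}$, such that the maps $\clN(t,\cdot)\colon\DA\to H$ satisfy
\[
 \norm{\clN(t,u)-\clN(t,v)}H\le C_\clN\sum_{j=1}^n\Bigl(\norm uV^{\zeta_{1j}}\norm u\DA^{\zeta_{2j}}+\norm vV^{\zeta_{1j}}\norm v\DA^{\zeta_{2j}}\Bigr)\norm{u-v}V^{\delta_{1j}}\norm{u-v}\DA^{\delta_{2j}}
\]
for all $t>0$ and $u,v\in\DA$.
\end{assumption}

The exponents will enter only through
\[
 \kappa\coloneqq\max_j(\zeta_{2j}+\delta_{2j})\in[0,1)\qquad\text{and}\qquad p\coloneqq\max_j(\zeta_{1j}+\zeta_{2j}+\delta_{1j}+\delta_{2j})-1\ge0.
\]

\begin{assumption}\label{A:y}
There are $C_y\ge0$ and $\tau_y>0$ such that $\norm{y(s)}V\le C_y$ and $\norm y{L^2((s,s+\tau_y),\DA)}\le C_y$ for all $s\ge0$.
\end{assumption}

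\begin{assumption}\label{A:W}
For each integer $S\ge1$, the sensors $\fkw_i\in H$ and the auxiliary functions $\widetilde\fkw_i\in\DA$, $1\le i\le S_\sigma$, span spaces $\clW_S$ and $\widetilde\clW_S$ of dimension $S_\sigma$ with $H=\clW_S\oplus\widetilde\clW_S^\perp$. The number $S_\sigma$ increases strictly with $S$.
\end{assumption}

\begin{assumption}\label{A:Poinc}
The Poincar\'e-like constants
\[
 \beta_S\coloneqq\inf\bigl\{\norm Q\DA^2/\norm QV^2\bigm| 0\ne Q\in\DA\cap\clW_S^\perp\bigr\}
\]
tend to $+\infty$ as $S\to+\infty$.
\end{assumption}

By Assumption~\ref{A:W} there is a projection in $H$ onto $\clW_S$ along $\widetilde\clW_S^\perp$. Its adjoint is the projection $P$ onto $\widetilde\clW_S$ along $\clW_S^\perp$. Since $\widetilde\clW_S\subset\DA$ has finite dimension, $P\in\clL(H,\DA)$. We define $P^*\in\clL(\DA',H)$ by
\begin{equation}\label{adj}
 (P^*g,h)_H=\langle g,Ph\rangle_{\DA',\DA}.
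\end{equation}
This is the extension of the first projection that is used in~\cite{Rod20}. For $\ell\le2$ we have $A^\ell\in\clL(\DA,\DA')$, so the operator $J$ in~\eqref{error} belongs to $\clL(H)$.

\section{Exponential stability of the error dynamics}\label{S:main}
As in~\cite{Rod20}, the gain will depend on the constant
\[
 \ual\coloneqq\min\bigl\{|A^{\ell/2}q|_H^2/\norm q\DA^2\bigm|0\ne q\in\widetilde\clW_S\bigr\}>0.
\]

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:A}--\ref{A:Poinc} hold, and let $\ell\in[0,2]$, $R>0$, $\varrho>1$, and $\mu>0$. Set
\begin{subequations}\label{const}
\begin{gather}
 B\coloneqq1+C_y+6\varrho R,\qquad\varepsilon\coloneqq\frac{\varrho-1}{4\varrho B},\qquad M\coloneqq\Bigl(\frac{(1+2nC_\clN)B^p}{\varepsilon}\Bigr)^{\frac1{1-\kappa}},\\
 L\coloneqq1+\Crc+M,\qquad\Lambda\coloneqq2\mu+4L^2+\tau_y^{-1},\\
 S^*\coloneqq\min\{S_0\ge1\mid\beta_S\ge2\Lambda\text{ for all }S\ge S_0\},\qquad\lambda^*(S)\coloneqq\frac{4\Lambda}{\alpha_1\ual}.
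\end{gather}
\end{subequations}
If $S\ge S^*$ and $\lambda\ge\lambda^*(S)$, then for every $z_0\in V$ with $\norm{z_0}V\le R$, system~\eqref{error} has a unique global strong solution, and this solution satisfies~\eqref{goal}.
\end{theorem}

\begin{remark}\label{R:form}
The thresholds have the form asserted in \cite[Thm.~3.1]{Rod20}. Indeed, with $\chi_3\coloneqq\frac{2p}{1-\kappa}$,
\[
 M=B^{\chi_3/2}\Bigl(4(1+2nC_\clN)B\bigl(1+\tfrac1{\varrho-1}\bigr)\Bigr)^{\frac1{1-\kappa}},
\]
and $\frac1{\varrho-1}$ is an increasing function of $\frac1{\varrho^{1/2}-1}$. So $\Lambda$, and with it $S^*$, is a nondecreasing function of
\[
 R,\quad\mu,\quad\varrho,\quad\tfrac1{\varrho^{1/2}-1},\quad\tfrac1{\tau_y},\quad\chi_3,\quad\Crc,\quad C_y.
\]
The threshold $\lambda^*(S)$ is a nondecreasing function of these and of $1/\ual$. It does not depend on $S$ if $\ell=2$. The list in~\cite{Rod20} has three more entries, which we do not need. As in~\cite{Rod20}, the operator $A$, the family of sensors, and the constants $n$, $C_\clN$, $\kappa$ are regarded as fixed. There, these three constants enter through the constant $\widehat C$ of \cite[Sect.~3.2]{Rod20}.
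\end{remark}

\begin{remark}\label{R:print}
The printed statement of \cite[Thm.~3.1]{Rod20} omits Assumption~\ref{A:Poinc} and the condition $\norm{z_0}V\le R$. The proof given there uses both, and the bound on $z_0$ is part of the Main Result of that paper. Neither can be dropped; see Section~\ref{sS:needed}.
\end{remark}

\subsection{Auxiliary results}
The first lemma is the classical theory of linear parabolic equations, applied to the triple $\DA\subset V\subset H$; see \cite[Ch.~II, Sect.~3]{Tem97}.

\begin{lemma}\label{L:lin}
Let $I=(s,s+T)$. Each $z\in W(I)$ belongs to $\clC(\overline I,V)$, and $\norm zV^2$ is absolutely continuous with derivative $2(\dot z,Az)_H$. For $h\in V$ and $g\in L^2(I,H)$, exactly one $z\in W(I)$ satisfies $\dot z+Az=g$ and $z(s)=h$.
\end{lemma}

This solution satisfies $\frac{\ed}{\ed t}\norm zV^2+\norm z\DA^2\le\norm gH^2$, and so
\begin{equation}\label{maxreg}
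 \|z\|_I\le\norm hV+\norm g{L^2(I,H)}.
\end{equation}

The next two lemmas are stated under the hypotheses of Theorem~\ref{T:main}, with the constants~\eqref{const}. Their short proofs are in the Appendix.

\begin{lemma}\label{L:key}
For almost every $t>0$ and all $v,d\in\DA$ with $\norm vV+\norm dV\le B$,
\begin{equation}\label{key}
 \norm{\Arc(t)d+\clN(t,v+d)-\clN(t,v)}H\le\varepsilon\norm d\DA+\bigl(\varepsilon\norm v\DA+L\bigr)\norm dV.
\end{equation}
\end{lemma}

\begin{lemma}\label{L:coerc}
If $S\ge S^*$ and $\lambda\ge\lambda^*(S)$, then
\[
 \norm z\DA^2-2(Jz,Az)_H\ge\Lambda\norm zV^2\qquad\text{for all}\quad z\in\DA.
\]
\end{lemma}

\subsection{Proof of the main Theorem~\ref{T:main}}
Put $r\coloneqq\varrho R$. Since $4\varepsilon B=1-\varrho^{-1}\le\min\{1,\log\varrho\}$, we have
\begin{equation}\label{small}
 \varepsilon\le\varepsilon B\le\tfrac14\qquad\text{and}\qquad4\varepsilon^2C_y^2\le\min\{1,\log\varrho\}.
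\end{equation}

\medskip\noindent
\textbf{Step 1.} \emph{A strong solution on $[0,T]$ with $\norm zV\le2r$ satisfies~\eqref{goal} for $0\le s\le t\le T$.}

Let $k\coloneqq\varepsilon\norm y\DA+L$. Lemma~\ref{L:key} with $(v,d)=(y,z)$ gives $\norm{F(t,z)}H\le\frac14\norm z\DA+k\norm zV$. By the Young inequality,
\[
 2\,|(F(t,z),Az)_H|\le\norm z\DA^2+2k^2\norm zV^2.
\]
We test~\eqref{error} with $2Az$, and then use Lemma~\ref{L:coerc} and $2k^2\le4\varepsilon^2\norm y\DA^2+4L^2$:
\[
 \tfrac{\ed}{\ed t}\norm zV^2\le-\norm z\DA^2+2(Jz,Az)_H+2k^2\norm zV^2\le\bigl(4\varepsilon^2\norm y\DA^2-\tau_y^{-1}-2\mu\bigr)\norm zV^2.
\]
The interval $[s,t]$ is covered by at most $1+(t-s)/\tau_y$ intervals of length $\tau_y$. So Assumption~\ref{A:y} and~\eqref{small} give
\[
 \int_s^t4\varepsilon^2\norm{y(\tau)}\DA^2\,\ed\tau\le4\varepsilon^2C_y^2\Bigl(1+\frac{t-s}{\tau_y}\Bigr)\le\log\varrho+\frac{t-s}{\tau_y}.
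\]
The Gronwall inequality yields $\norm{z(t)}V^2\le\varrho\,\ex^{-2\mu(t-s)}\norm{z(s)}V^2$, which implies~\eqref{goal}.

\medskip\noindent
\textbf{Step 2.} \emph{Choose $T_*\in(0,\tau_y]$ with $(L+\norm J{\clL(V,H)})T_*^{1/2}\le\frac14$. Let $I=(s,s+T)$, with $s\ge0$ and $0<T\le T_*$, and let $\norm hV\le r$. Then the equation in~\eqref{error} has exactly one strong solution on $\overline I$ with $z(s)=h$ and $\|z\|_I\le2r$.}

Let $\clB$ be the closed ball $\|z\|_I\le2r$ of the Banach space $\clC(\overline I,V)\cap L^2(I,\DA)$, and set $G(z)\coloneqq Jz-F(\cdot,z)$. Given $z_1,z_2\in\clB$, put $v=y+z_2$ and $d=z_1-z_2$. Then
\[
 \norm vV+\norm dV\le C_y+6r\le B\quad\text{on }I,\qquad\text{and}\qquad1+\norm v{L^2(I,\DA)}\le1+C_y+2r\le B.
\]
The left-hand side of~\eqref{key} equals $\norm{F(t,z_1)-F(t,z_2)}H$. Taking $L^2(I)$-norms in~\eqref{key}, we find
\[
 \norm{G(z_1)-G(z_2)}{L^2(I,H)}\le\Bigl(\varepsilon B+(L+\norm J{\clL(V,H)})T^{1/2}\Bigr)\|d\|_I\le\tfrac12\|d\|_I.
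\]
Since $G(0)=0$, it also follows that $\norm{G(z)}{L^2(I,H)}\le r$ on $\clB$. Let $\Psi(z)\in W(I)$ be the solution of $\dot u+Au=G(z)$, $u(s)=h$. By~\eqref{maxreg}, $\Psi$ maps $\clB$ into itself and has Lipschitz constant at most $\frac12$. Its unique fixed point is the required solution.

\medskip\noindent
\textbf{Step 3.} \emph{Conclusion.}

Step~2 with $h=z_0$ gives a solution on $[0,T_*]$ with $\norm zV\le2r$. Suppose we have such a solution on $[0,mT_*]$. Then Step~1 gives $\norm{z(mT_*)}V\le\varrho\norm{z_0}V\le r$, and Step~2 extends the solution to $[0,(m+1)T_*]$, still with $\norm zV\le2r$. By induction we obtain a global strong solution $z$. By Step~1 it satisfies~\eqref{goal}, and in particular $\norm zV\le r$.

Let $\widetilde z$ be any strong solution of~\eqref{error}, and suppose it agrees with $z$ on $[0,s]$. On a sufficiently short interval $I=(s,s+T)$, both $\|z\|_I$ and $\|\widetilde z\|_I$ are at most $2r$, because both tend to $\norm{z(s)}V\le r$ as $T\to0$. By Step~2 the two solutions agree on $\overline I$. As they are continuous, they agree wherever $\widetilde z$ is defined.\qed

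\section{Parabolic equations evolving in Lipschitz domains}\label{S:domains}
Let $\Omega\subset\bbR^m$ be a bounded Lipschitz domain, $H=L^2(\Omega)$, and $A=-\nu\Delta+1$ with $\nu>0$, under Dirichlet or Neumann boundary conditions. Assumptions~\ref{A:A} and~\ref{A:emb} then hold. In \cite[Sect.~4]{Rod20}, Assumption~\ref{A:Poinc} is verified for rectangles by rescaling, and it is conjectured to be satisfiable in smooth domains \cite[Conj.~4.6]{Rod20}. The usual compactness proof of Poincar\'e inequalities confirms this conjecture. Unlike the rescaling argument, it gives no rate for $\beta_S$.

Fix $\eta\in(0,1)$, and fix $h_0>0$ so small that some open cell of the grid $h_0\mathbb Z^m$ lies in $\Omega$. Put $h_S\coloneqq2^{-S}h_0$. Let $x_1,\dots,x_{S_\sigma}$ be the centers of the open cells of $h_S\mathbb Z^m$ that lie in $\Omega$, and let $\omega_i$ be the open cube concentric with the $i$th cell and of side $\eta h_S$. Together these cubes fill at most the fraction $\eta^m$ of $\Omega$.

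\begin{proposition}\label{P:domains}
Let $\fkw_i=1_{\omega_i}$, and let $\widetilde\fkw_i\in\clC_c^\infty(\omega_i)$ have integral one. Then Assumptions~\ref{A:W} and~\ref{A:Poinc} hold.
\end{proposition}

\begin{proof}
The matrix with entries $(\fkw_i,\widetilde\fkw_j)_H$ is the identity, and $S_\sigma$ at least doubles when $S$ increases by one. This gives Assumption~\ref{A:W}.

Suppose that $\beta_S$ is bounded along a subsequence. Along it we can pick $Q_S\in\DA\cap\clW_S^\perp$, bounded in $\DA$, with $\norm{Q_S}V=1$. By compactness we may assume that $Q_S\to Q$ in $V$, so $\norm QV=1$.

For $\phi\in\clC_c(\Omega)$, the functions $\phi_S\coloneqq\eta^{-m}\sum_i\phi(x_i)1_{\omega_i}\in\clW_S$ are bounded in $H$. For $\psi\in\clC_c(\Omega)$, uniform continuity and the convergence of Riemann sums give
\[
 (\phi_S,\psi)_H=\sum_ih_S^m\phi(x_i)\psi(x_i)+o(1)\longrightarrow(\phi,\psi)_H.
\]
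Hence $\phi_S\rightharpoonup\phi$ in $H$, and $(Q,\phi)_H=\lim(Q_S,\phi_S)_H=0$. Since $\phi$ is arbitrary, $Q=0$, a contradiction.
\end{proof}

\section{Final remarks}\label{S:final}

\subsection{On the statement of the theorem}\label{sS:needed}
Three examples support Remarks~\ref{R:form} and~\ref{R:print}. In each of them $y=0$, $f=0$, and $\widetilde\clW_S=\clW_S$ is spanned by eigenvectors of $A$. Thus $J$ annihilates all the other eigenvectors $e_k$, whatever $\lambda$ is.

\emph{Assumption~\ref{A:Poinc} is needed.} Let $\clW_S=\operatorname{span}\{e_2,\dots,e_{S+1}\}$, $\clN=0$, and $\Arc z=-2\alpha_1z$. Assumptions~\ref{A:A}--\ref{A:W} hold, yet every multiple of $\ex^{\alpha_1t}e_1$ solves the error equation.

\emph{The bound on $z_0$ is needed.} Let $\clW_S=\operatorname{span}\{e_1,\dots,e_S\}$, so that $\beta_S=\alpha_{S+1}$, and let $\Arc=0$ and $\clN(u)=-\norm uV^2u$. All the assumptions hold, yet $e_{S+1}$ is a stationary solution.

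\emph{The threshold $S^*$ must depend on $C_\clN$ and $\kappa$.} Keep the last sensors and $\Arc=0$, and let $\clN(u)=-2cA^{(1+\delta)/2}u$, with $c>0$ and $0\le\delta<1$. By interpolation, Assumption~\ref{A:N} holds with $n=1$, $C_\clN=c$, and $(\zeta_{11},\zeta_{21},\delta_{11},\delta_{21})=(0,0,1-\delta,\delta)$. Hence $\kappa=\delta$, and the entries of the list in \cite[Thm.~3.1]{Rod20} do not depend on $(c,\delta)$. The mode $e_{S+1}$ grows exponentially when $2c>\alpha_{S+1}^{(1-\delta)/2}$. For any given $S$, this happens if $c$ is large, or if $c=1$ and $\delta$ is close to one.

\subsection{Strictly decreasing error norm}
If all $\zeta_{2j}$ vanish, the proof of Lemma~\ref{L:key} works with $\norm v\DA$ removed from $X$, and this term disappears from~\eqref{key}. Take the constants~\eqref{const} for $\varrho=2$, say. Step~1 then has $k=L$ and gives $\frac{\ed}{\ed t}\norm zV^2\le-2\mu\norm zV^2$. So~\eqref{goal} holds with transient bound one, which recovers \cite[Sect.~6.2]{Rod20}.

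\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{L:key}}
We may assume $d\ne0$. Set
\[
 X\coloneqq1+\norm v\DA+\norm d\DA/\norm dV\ge1.
\]
Since $B\ge1$ and $\norm dV\le B$, we have
\[
 \norm d\DA\le X\norm dV,\qquad\text{and}\qquad\norm uV\le B,\quad\norm u\DA\le BX\quad\text{for }u\in\{v,v+d\}.
\]
Therefore the $j$th summand in Assumption~\ref{A:N}, for the pair $(v+d,v)$, is at most
\[
 2B^{\zeta_{1j}+\zeta_{2j}}X^{\zeta_{2j}+\delta_{2j}}\norm dV^{\delta_{1j}+\delta_{2j}}\le2B^pX^\kappa\norm dV,
\]
where we used $\delta_{1j}+\delta_{2j}\ge1$. By the definition of $M$ we have $2nC_\clN B^p\le\varepsilon M^{1-\kappa}$. Hence
\[
 \norm{\clN(t,v+d)-\clN(t,v)}H\le\varepsilon M^{1-\kappa}X^\kappa\norm dV\le\varepsilon(M+X)\norm dV.
\]
Inserting the definition of $X$, and using $\varepsilon\le1$ and $\norm{\Arc(t)d}H\le\Crc\norm dV$, we obtain~\eqref{key}.\qed

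\subsection{Proof of Lemma~\ref{L:coerc}}
Let $\theta\coloneqq Pz\in\widetilde\clW_S$. By the symmetry of $A$ and~\eqref{adj},
\[
 -(Jz,Az)_H=\lambda(P^*A^\ell\theta,z)_H=\lambda\langle A^\ell\theta,\theta\rangle_{\DA',\DA}=\lambda|A^{\ell/2}\theta|_H^2\ge\lambda\ual\norm\theta\DA^2.
\]
Since $z-\theta\in\DA\cap\clW_S^\perp$ and $\beta_S\ge\alpha_1$,
\[
 \norm zV\le\beta_S^{-1/2}\norm{z-\theta}\DA+\alpha_1^{-1/2}\norm\theta\DA\le\beta_S^{-1/2}\norm z\DA+2\alpha_1^{-1/2}\norm\theta\DA.
\]
We square this inequality and use $\beta_S\ge2\Lambda$ and $\lambda\ual\ge4\Lambda/\alpha_1$:
\[
 \Lambda\norm zV^2\le\frac{2\Lambda}{\beta_S}\norm z\DA^2+\frac{8\Lambda}{\alpha_1}\norm\theta\DA^2\le\norm z\DA^2-2(Jz,Az)_H.
\]
This is the claim.\qed

\end{document}
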